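# Bayesian reliability acceptance sampling plans under arbitrary adaptive stress switching: the small-cost value of an uncertain acceleration factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partial accelerated life test the stress can be raised to obtain failures sooner, but the acceleration factor is unknown. We determine how much Bayes risk this option can save, over all adaptive stress, stopping and decision rules, when the testing costs are multiplied by $c\to0$. Lifetimes are exponential, failed items are replaced, and there are two stress levels. The loss from a wrong decision is locally linear, with no indifference zone. The hazard rate and the factor have independent priors, and the factor has a Lipschitz, almost everywhere positive density on a bounded interval.

The best sequential test at normal stress has regret of order $c^{2/3}$. The largest possible saving over it is $(A+o(1))\,c\log^2(1/c)$. The constant $A$ is explicit and involves the prior of the factor only at the ends of its range. A plan with at most two stress changes attains this saving. Simple step-stress tests, in either direction and with any adaptive change time, save only $o(c\log^2(1/c))$. For a uniform prior on $(1,l)$ we have $A>0$, and our plan raises the stress only when many failures have been seen.

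## Abbreviation & Notation

| | |
|---|---|
| BSP | Bayesian reliability acceptance sampling plan |
| PALT | partial accelerated life test |
| $\lambda,\ \phi$ | hazard rate at normal stress, acceleration factor |
| $\lambda_*$ | hazard rate at which acceptance and rejection cost the same |
| $[l_-,l_+]$ | range of $\phi$ |
| $c,\ L$ | multiplier of the testing costs, $L=\log(1/c)$ |
| $V_0$ | least Bayes regret using normal stress only |
| $V_1,\ V_2,\ V_\infty$ | least Bayes regret with at most one, at most two, or any number of stress changes |

## 1. Introduction

A Bayesian reliability acceptance sampling plan (BSP) weighs the cost of a life test against the loss from a wrong decision about a lot. Lam [1] and Lin, Liang and Huang [2] obtained such plans for censored exponential data. Reliable products fail slowly, so part of the test is often run at a higher stress. The Bayesian design of such a partial accelerated life test (PALT), with an unknown acceleration factor, goes back to DeGroot and Goel [3]. Chen, Liang and Yang [4] derived BSPs for simple step-stress tests.

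Das and Pradhan [5] let the data decide whether to accelerate. Their plan raises the stress at a fixed time if fewer than $m$ failures have occurred. They optimize its four parameters numerically and report small savings over plans that never or always accelerate. The rule was extended to competing risks in [6]. This work leaves open how much any adaptive use of stress can save, which lots should be accelerated, and whether one stress change is enough.

We answer these questions for exponential life tests with replacement, when testing is cheap relative to the value of the lot. Let $p_1$ and $p_2$ be the prior densities of $\lambda$ and $\phi$. Let $ck(\phi)$ be the expected cost of observing one failure from a borderline lot at acceleration $\phi$. Under assumptions (H1)–(H3) of Section 2, we prove that, as $c\to0$,

$$
\frac{V_0-V_\infty}{cL^2}\to A,\qquad \frac{V_0-V_2}{cL^2}\to A,\qquad \frac{V_0-V_1}{cL^2}\to0,
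$$

where

$$
A=\frac{\lambda_*p_1(\lambda_*)}{3}\sum_{l\in\{l_-,l_+\}} l\,p_2(l)\Big(\sqrt{k(1)}-\sqrt{k(l)}\Big)^2. \tag{1}
$$

Thus, when $A>0$, two stress changes are necessary and sufficient to obtain the leading-order value of acceleration. This includes the priors and loss of [5].

The closest general theory is the sequential design of experiments of Chernoff [7] and Kiefer and Sacks [8]. Poiani et al. [9] solved the fixed-confidence problem for cheap sources with bounded bias, and Ham et al. [10] treat a cheap noisy source for two simple hypotheses. The comparison of information per unit cost used below comes from this theory. Its results are first-order, for a fixed parameter or for separated hypotheses.

Without an indifference zone, the regret is dominated by nearly borderline lots. For a single source of data, the order $c^{2/3}$ and the form of the stopping boundary are known from Chernoff [11] and Bickel and Yahav [12]; see also Lai [13]. The saving studied here is smaller than the regret by a power of $c$, so first-order results cannot detect it. We estimate it without evaluating either $V_0$ or $V_\infty$. The main tool is a sharp bound on the effect of truncating the prior (Lemma 3.1).

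Section 2 gives the model. Section 3 bounds the risk of every plan, and Section 4 constructs a plan that attains the bound. Section 5 treats the priors of [5], and Section 6 concludes. The longer proofs are in the appendices.

## 2. Model and Assumptions

A fixed number of items is on test, and each failed item is replaced at once. Time means total time on test. Failures occur at rate $\lambda$ under the normal stress $s_0$ and at rate $\phi\lambda$ under the high stress $s_1$. We represent them by two conditionally independent Poisson processes, each with a clock that runs only while its stress is applied. Replacement is a departure from [5], where the sample is not renewed.

A *plan* $\sigma$ chooses the stress from past observations and independent randomization, with finitely many changes in bounded time. It may start at either stress. At a stopping time it accepts ($a=1$) or rejects ($a=0$) the lot. Let $T_0$ and $T_1$ be the times spent at the two stresses, $D$ the number of failures, and $M$ the number of stress changes. The loss is

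$$
a\,h(\lambda)+(1-a)C_r+c\{C_t(T_0+T_1)+C_sD+C_aM\},
$$

where $C_t>0$ and $C_s,C_a\ge0$. One may think of $1/c$ as the lot size. The function $k$ in (1) is $k(\phi)=C_s+C_t/(\phi\lambda_*)$.

* **(H1)** The function $h\ge0$ is increasing, $h(\lambda_*)=C_r$ for some $\lambda_*>0$, and $h'(\lambda_*)$ exists and is positive.
* **(H2)** The parameters $\lambda$ and $\phi\ge1$ are independent, with densities $p_1$ and $p_2$. The density $p_1$ is continuous and positive at $\lambda_*$, and $E[\lambda+h(\lambda)]<\infty$.
* **(H3)** The density $p_2$ vanishes outside $[l_-,l_+]$, where $1\le l_-<l_+<\infty$. On this interval it is Lipschitz and almost everywhere positive.

We assume (H1) and (H2) throughout. The *Bayes regret* of a plan is its Bayes risk minus $E[\min\{h(\lambda),C_r\}]$. The quantities $V_0\ge V_1\ge V_2\ge V_\infty$ are its infima over the classes in the notation table.

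Choose the time unit so that $\lambda_*=1$. This does not change $A$. Put

$$
x=\log\lambda,\qquad \xi=\log\phi,\qquad z=x+\xi,\qquad \xi_\pm=\log l_\pm,\qquad k_0=k(1),\qquad k_\pm=k(l_\pm).
$$

Let $p$ and $g$ be the densities of $x$ and $\xi$. Then $A=\frac13p(0)\sum_\pm g(\xi_\pm)(\sqrt{k_0}-\sqrt{k_\pm})^2$.

Acceptance is wrong if $x>0$, and rejection is wrong if $x<0$. Let $\alpha(x,z)$ be the probability of a wrong decision. Put $\ell(x)=|h(e^x)-C_r|$ and $\kappa(x)=C_t+C_se^x$. By Wald's identity, the Bayes regret is $\iint p(x)g(z-x)R(x,z)\,dx\,dz$, where

$$
R(x,z)=\ell(x)\alpha(x,z)+c\,E_{x,z}[\kappa(x)T_0+\kappa(z)T_1+C_aM].
$$

For a plan $\sigma$ that uses only $s_0$ we write $R(x,\sigma)$ and $\alpha(x)$.

We use two standard inequalities. Let $I(x,x')=e^x(x-x')-e^x+e^{x'}$. If $xx'<0$ and $E_{x,z}[T_0+T_1]<\infty$, Wald's information inequality [7, 14] gives

$$
I(x,x')E_{x,z}T_0+I(z,z')E_{x,z}T_1\ \ge\ \{1-\alpha(x,z)\}\log\frac1{\alpha(x',z')}-\log2. \tag{2}
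$$

For a Poisson process $N$ of rate $e^x$, put $\hat x_t=\log(N_t/t)$. For $|v|\le1$, the Chernoff bound gives

$$
P_x(v\text{ lies between }x\text{ and }\hat x_t)\le e^{-tI(v,x)}\le \exp\big[-t\min\{(v-x)^2,1\}/C\big]. \tag{3}
$$

Here and below, $C$ denotes positive constants that do not depend on $c$, and $c$ is sufficiently small. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the stated ranges. Fix $\delta_1\in(0,1/2)$ such that $p(x)\asymp1$ and $\ell(x)\asymp|x|$ for $|x|\le2\delta_1$. Finally, set

$$
b(x)=\log\frac{|x|^3}{c},\qquad \rho(x)=\frac{2k_0c\,b(x)}{x^2},\qquad X=\{x:\ c^{1/3}L\le|x|\le1/L\}.
$$

## 3. Bayes Risk and the Value of Acceleration

### 3.1 Bayes risk without acceleration

Define

$$
W(\delta)=\inf_\sigma\int_{-\delta}^{\delta}p(x)R(x,\sigma)\,dx,\qquad F(\delta)=V_0-W(\delta),
$$

where the infimum is over normal-stress plans. The function $F$ is nonnegative and nonincreasing. It is the price of having to deal also with the lots for which $|x|>\delta$.

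**Lemma 3.1.**

1. $V_0\asymp c^{2/3}$.
2. $F(\delta)\le CcL/\delta$ for $0<\delta\le\delta_1$.
3. For positive $\delta\in X$, $\ F(\delta)\le p(0)\int_{|x|>\delta}\rho(x)\,dx+o(cL/\delta)$.

**Proof.** See Appendix A. $\square$

### 3.2 A bound for every adaptive plan

Call a measurable function $q(x,z)$ a *minorant* if $0\le q(x,z)\le g(z-x)$, $q(0,z)=g(z)$ almost everywhere, and $q$ is even in $x$ and nonincreasing in $|x|$. Put $m(x)=1-\int q(x,z)\,dz$.

**Lemma 3.2.** For each minorant there is a random variable $\Delta\ge0$, with $P(\Delta<s)\le m(s)$, such that for every $c$ and every plan

$$
\iint p\,q\,R\,dx\,dz\ \ge\ V_0-E[F(\Delta)]. \tag{4}
$$

If $m(x)\le C|x|$, then

$$
E[F(\Delta)]\le p(0)\int_X\rho\,m\,dx+o(cL^2)=O(cL^2). \tag{5}
$$

**Proof.** Let $Z$ have density $g$, and let $U$ be independent and uniform on $(0,1)$. Put
$$
\Delta=\sup\{s\ge0:\ q(s,Z)\ge Ug(Z)\}.
$$
Then $P(\Delta<s)\le m(s)$, and the left side of (4) is at least $E\int_{-\Delta}^{\Delta}p(x)R(x,Z)\,dx$.

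For fixed $z$, the high-stress failures can be generated artificially at rate $e^z$. This turns the plan into a randomized normal-stress plan whose risk at each $x$ is at most $R(x,z)$. The inner integral is therefore at least $W(\Delta)$, which proves (4).

For (5), note that $E[1/\Delta;\ s\le\Delta\le s']\le C\{1+\log(s'/s)\}$. By Lemma 3.1(1), the event $\Delta<c^{1/3}L$ contributes $O(cL)$. By Lemma 3.1(2), the event $\Delta>1/L$ contributes $O(cL\log L)$. By Lemma 3.1(3) and Fubini's theorem, the event $\Delta\in X$ contributes at most

$$
p(0)\int_X\rho\,m\,dx+\frac CL\int_{|x|>1/L}\rho\,dx+o(cL)\,E[1/\Delta;\Delta\in X].
$$

These terms are $O(cL^2)$, $O(cL)$ and $o(cL^2)$, respectively. $\square$

The first consequence does not need (H3).

**Theorem 3.3.** Assume (H1) and (H2). If $g$ is almost everywhere continuous, then $V_\infty/V_0\to1$. If $g$ has bounded variation on $\mathbb R$, then $V_0-V_\infty=O(cL^2)$.

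**Proof.** Take $q(x,z)=\inf_{|v|\le|x|}g(z-v)$. By (4), $V_0-V_\infty\le E[F(\Delta)]$.

In the first case $m(s)\to0$ as $s\to0$, so $\Delta>0$ almost surely. The ratio $F(\Delta)/V_0$ is at most 1 and tends to zero by Lemma 3.1, so dominated convergence applies. In the second case $m(s)$ is at most $2s$ times the total variation of $g$, and (5) applies. $\square$

### 3.3 The sharp bound

**Theorem 3.4.** Under (H1)–(H3), as $c\to0$:

1. $V_0-V_\infty\le(A+o(1))\,cL^2$.
2. $V_0-V_1=o(cL^2)$.

**Proof.** See Appendix B. $\square$

The constant can be understood as follows. A slightly bad lot, with $x>0$, costs about $\rho(x)$ to reject at normal stress. High-stress data alone can prove it bad only if $\phi\lambda>l_+\lambda_*$, that is, if $y=z-\xi_+$ is positive. Necessarily $y\le x$, and this proof costs about $2k_+c\,b(x)/y^2$. Choosing the cheaper proof leads to (1), because

$$
\int_0^x\Big(\frac{k_0}{x^2}-\frac{k_\pm}{y^2}\Big)_+dy=\frac{(\sqrt{k_0}-\sqrt{k_\pm})^2}{x},\qquad
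\int_{c^{1/3}L}^{1/L}\frac{2b(x)}x\,dx=\frac{L^2}3+O(L\log L). \tag{6}
$$

The second formula remains true if its limits of integration are multiplied by constants or by fixed powers of $L$.

## 4. Asymptotically Optimal BSP

For a counting process $N$, $0<|u|\le1$ and $\theta>0$, consider the one-sided probability ratio test that ends at

$$
\nu_u(\theta)=\inf\{t:\ uN_t-(e^u-1)t\ge\theta\}.
$$

We run many such tests together, a classical device (see Lorden [15]). The values of $u$ come from the grid

$$
\mathcal U_\delta=\{\pm\delta(1+\epsilon)^i:\ i=0,1,\dots\}\cap[-1,1].
$$

Put $\epsilon=L^{-1/8}$, $K=L^{1/2}$ and $\gamma_\pm=\sqrt{k_\pm/k_0}$. Let $u_j=L^{-1}(1+\epsilon)^{-j}$ and $t_j=K/u_j^2$, for those $j\ge0$ with $u_j\ge c^{1/3}L$.

**Algorithm A**

1. Start at $s_0$ and follow any normal-stress plan $\sigma_0$ with Bayes regret at most $V_0+c$.
2. Let $j$ be the first index with $|\hat x_{t_j}|\ge u_j$. If there is none, or $j=0$, or $\sigma_0$ has stopped by time $t_j$, use $\sigma_0$ unchanged.
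3. Otherwise, if $\hat x_{t_j}>0$, raise the stress at time $t_j$. Multiply the high-stress clock by $l_+$, so that failures have rate $e^y$ with $y=z-\xi_+$. On this process run $\nu_v(b(v))$ for all positive $v\in\mathcal U_{2c^{1/3}}$. If one of them ends, reject the lot and stop.
4. Abandon the high-stress phase as soon as one of the following occurs on its rescaled clock:
   * (a) $\nu_v(K)$ ends for some negative $v\in\mathcal U_{2c^{1/3}}$;
   * (b) at time $K/u_j^2$, the logarithm of the observed failure rate is below $\gamma_+u_j$;
   * (c) time $L^2/u_j^2$ is reached.

   Then return to $s_0$ and resume $\sigma_0$ where it was interrupted, ignoring the high-stress data.
5. If $\hat x_{t_j}<0$ and $l_->1$, use the mirror image of steps 3 and 4. That is, use $l_-,\xi_-,\gamma_-$, reverse the signs of $v$, abandon in (b) if the logarithm exceeds $-\gamma_-u_j$, and accept instead of rejecting. If $\hat x_{t_j}<0$ and $l_-=1$, use $\sigma_0$ unchanged.

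**Theorem 4.1.** Under (H1)–(H3), Algorithm A changes the stress at most twice and has Bayes regret at most $V_0-(A+o(1))cL^2$. Consequently,

$$
V_0-V_2=(A+o(1))\,cL^2\qquad\text{and}\qquad V_0-V_\infty=(A+o(1))\,cL^2 .
$$

**Proof.** The regret bound is proved in Appendix C. The equalities follow from it, Theorem 3.4(1), and $V_2\ge V_\infty$. $\square$

## 5. Example and Comparisons

### 5.1 An illustrated example

As in [5], let $\lambda$ have a gamma prior and let $\phi$ be uniform on $(1,l)$. Let $h(\lambda)=a_0+a_1\lambda+a_2\lambda^2$, with positive coefficients and $a_0<C_r$. Then (H1)–(H3) hold, and

$$
A=\frac{\lambda_*p_1(\lambda_*)\,l}{3(l-1)}\Big(\sqrt{k(1)}-\sqrt{k(l)}\Big)^2>0.
$$

If only time and stress changes are charged ($C_s=0$), this becomes

$$
A=\frac{C_t\,p_1(\lambda_*)}{3}\cdot\frac{\sqrt l-1}{\sqrt l+1}.
$$

Take the values used in [5]: gamma shape 3 and rate 1, $l=10$, $h(\lambda)=2+3\lambda+2\lambda^2$, $C_r=30$, $C_t=5$ and $C_s=0.5$. In our model these give $\lambda_*\approx3.066$, $\gamma_+\approx0.558$ and $A\approx0.104$.

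### 5.2 Effect of the parameters

The constant $A$ does not depend on the switching cost $C_a$, and it depends on $h$ only through $\lambda_*$. In this example it stays bounded as $l\to\infty$, because a wider prior makes the test faster but harder to interpret.

Since $l_-=1$, Algorithm A accelerates only after more failures than a borderline lot would be expected to give. The rule of [5] accelerates after few failures. Theorem 3.4(2) shows that reversing that rule would not be enough. No plan with a single change obtains a positive limiting fraction of the available saving. This does not conflict with the tables of [5], which compare time-censored tests of a few items at $c=1$.

## 6. Conclusion

For exponential life tests with replacement under (H1)–(H3), the value of adaptive acceleration is $(A+o(1))c\log^2(1/c)$. It is attained by testing at normal stress, trying the high stress once, and returning if that trial is inconclusive. Its leading term comes from lots whose accelerated failure rate is impossible for a borderline lot under the prior. The limits placed on the acceleration factor therefore deserve particular care.

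The results are asymptotic, and the tuning constants of Algorithm A are not meant for small lots. The algorithm takes a nearly optimal normal-stress plan as its input. We have not determined the exact order of $V_0-V_1$, or of $V_0-V_\infty$ when $A=0$. Tests without replacement and other lifetime distributions also remain open.

## Appendix A. Proof of Lemma 3.1

### A.1 Two auxiliary tests

Let $N$ have rate $e^x$. Then

$$
P_x(\nu_u(\theta)<\infty)\le e^{-\theta(1+|x/u|)}\qquad\text{if }xu\le0, \tag{7}
$$

$$
E_x\nu_u(\theta)\le\frac{\theta+1}{I(u,0)}\le \frac{2e^{|u|}(\theta+1)}{u^2}\qquad\text{if }x/u\ge1. \tag{8}
$$

To see this, let $Y_t=uN_t-(e^u-1)t$. For (7), put $s=1-x/u$. Convexity gives $e^x(e^{su}-1)=e^u-e^x\le s(e^u-1)$. Hence $e^{sY_t}$ is a supermartingale, and the maximal inequality applies. For (8), use Wald's identity: the drift of $Y$ is at least $I(u,0)=\int_0^u ve^v\,dv$, and the overshoot is at most 1.

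Since $p\ell$ is integrable and is $O(|x|)$ near zero,

$$
\int p(x)\ell(x)e^{-|x/u|}\,dx\le Cu^2\qquad(0<|u|\le1). \tag{9}
$$

Let $2c^{1/3}\le\delta\le\delta_1$, and for the moment allow any $\epsilon\in(0,1]$. The *guard at scale $\delta$* runs $\nu_u(b(u))$ for all $u\in\mathcal U_\delta$. It stops at the first time $\nu$ at which one of these tests ends. It rejects if that $u$ is positive and accepts otherwise. Note that $1\le b(u)\le L$.

By (7) and (9),

$$
\int p\,\ell\,P_x(\text{a test with }ux<0\text{ ever ends})\,dx\le\sum_{u\in\mathcal U_\delta}\frac{Cc}{|u|}\le\frac{Cc}{\epsilon\delta}. \tag{10}
$$

For $|x|\ge\delta$, put $\bar x=\min\{|x|,1\}$. Apply (8) to a grid point with the sign of $x$ and with $\bar x/(1+\epsilon)\le|u|\le\bar x$. This gives

$$
E_x\nu\le E_x\nu_u(b(u))\le(1+\epsilon)^2e^{\bar x}\,\frac{2\{b(\bar x)+1\}}{\bar x^2}. \tag{11}
$$

We have $\int p\kappa<\infty$ and $L=b(\delta)+3\log(1/\delta)$. Integrating (11) therefore yields

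$$
J(\delta):=c\int_{|x|>\delta}p\,\kappa\,E_x\nu\,dx\le\frac{Cc\{b(\delta)+1\}}{\delta}. \tag{12}
$$

Now let $\epsilon=L^{-1/8}$ and $\delta\in X$. The range $|x|>L^{-1/2}$ contributes $O(cL^{3/2})=o(cL/\delta)$ to $J(\delta)$. On the remaining range, $p\kappa\to p(0)k_0$ uniformly. Thus

$$
J(\delta)\le p(0)\int_{|x|>\delta}\rho\,dx+o(cL/\delta). \tag{13}
$$

The *sign test* observes for time $T=c^{-2/3}$ and rejects if there are more than $T$ failures. By (3), its risk is at most $Cc^{1/3}$ at each $|x|\le\delta_1$. Its error loss $\int p\ell\alpha\,dx$ is $O(c^{2/3})$, and the part of this integral over $|x|\ge c^{1/3}L$ is at most $Ce^{-L^2/C}\le c$.

### A.2 Proof of part 1

Use the guard with $\delta=2c^{1/3}$ and $\epsilon=1$. If it has not stopped by time $c^{-2/3}$, let the sign test decide on the same data. The testing cost on $|x|\le\delta$ is $O(c^{2/3})$. Together with (10), (12) and the error loss of the sign test, this gives $V_0=O(c^{2/3})$.

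Conversely, apply (2) to $x\in[c^{1/3},2c^{1/3}]$ and $x'=-x$. Either one of the two error probabilities exceeds $1/4$, or $E_xT_0\ge1/(Cx^2)$. In both cases $R(x,\sigma)+R(-x,\sigma)\ge c^{1/3}/C$. Integration gives $V_0\ge c^{2/3}/C$.

### A.3 Proof of parts 2 and 3

From now on $\epsilon=L^{-1/8}$. Let $c^{1/3}L\le\delta\le\delta_1$, and choose a normal-stress plan $\sigma$ with $\int_{-\delta}^\delta pR(x,\sigma)\,dx\le W(\delta)+c$. We shall modify $\sigma$ so that it also performs well for $|x|>\delta$.

The integrated risk of $\sigma$ on $[-\delta/2,\delta/2]$ is at least $W(\delta/2)$. Hence

$$
\int_{\delta/2<|x|<\delta}pR(x,\sigma)\,dx\le F(\delta/2)+c=:Q. \tag{14}
$$

There are therefore points $x_+\in(\delta/2,3\delta/4)$ and $x_-\in(-3\delta/4,-\delta/2)$ with $\alpha(x_\pm)\le\beta:=CQ/\delta^2$.

When $\sigma$ stops, at time $\tau$, the log-likelihood $f(x)=xN_\tau-e^x\tau$ is concave in $x$. Call an acceptance *doubtful* if $f(\delta)-f(x_+)>\log\epsilon$. Call a rejection doubtful if $f(-\delta)-f(x_-)>\log\epsilon$. We treat acceptances; rejections are symmetric.

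On a doubtful acceptance, concavity gives, for $-\delta\le x\le x_+$,

$$
f(x)-f(x_+)\le\frac{x_+-x}{\delta-x_+}\log\frac1\epsilon\le7\log\frac1\epsilon .
$$

By a change of measure from $x_+$, a doubtful acceptance has probability at most $\epsilon^{-7}\beta$ at these $x$. For $x_+<x<\delta$ every acceptance is an error, and (14) gives $\int_{x_+}^\delta\alpha\,dx\le CQ/\delta$. Including rejections,

$$
\int_{-\delta}^{\delta}P_x(\text{doubtful decision})\,dx\le C\epsilon^{-7}Q/\delta. \tag{15}
$$

On an acceptance that is not doubtful, concavity gives, for $x\ge\delta$,

$$
f(x)-f(x_+)\le\frac{x-x_+}{\delta-x_+}\log\epsilon\le\frac x\delta\log\epsilon .
$$

Its probability is thus at most $\beta\epsilon^{x/\delta}\le\beta\epsilon\, e^{1-x/\delta}$. Including rejections and using (9),

$$
\int_{|x|>\delta}p\,\ell\,P_x(\text{wrong and not doubtful})\,dx\le C\epsilon Q. \tag{16}
$$

Now modify $\sigma$ in two ways. After a doubtful decision, run the sign test on fresh data and use its decision instead. Also run the guard at scale $\delta$ throughout, and obey it if it stops first.

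On $|x|\le\delta$, the sign test adds at most $Cc^{1/3}\epsilon^{-7}Q/\delta\le C\epsilon Q$ to the regret, by (15). The guard can only shorten the test. On $|x|>\delta$, the testing cost is at most $J(\delta)$, the sign test adds error loss at most $c$, and the retained decisions of $\sigma$ satisfy (16). The errors of the guard are bounded by (10).

The modified plan has regret at least $V_0$. Subtracting $W(\delta)$, we obtain

$$
F(\delta)\le J(\delta)+\frac{Cc}{\epsilon\delta}+C\epsilon F(\delta/2). \tag{17}
$$

Let $H=\sup_{0<\delta\le\delta_1}\delta F(\delta)/(cL)$, which is finite. By part 1, the supremum over $\delta\le c^{1/3}L$ is at most $C$. So (12) and (17) give $H\le C+C\epsilon H$, which proves part 2. Substituting part 2 and (13) into (17) proves part 3. $\square$

## Appendix B. Proof of Theorem 3.4

### B.1 Splitting the prior

Let $G=(\xi_-,\xi_+)$, and let $\Gamma>0$ be a Lipschitz constant of $g$ on $G$. Let $d=d(z)$ be the distance from $z$ to the nearer end point of $G$. Define

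$$
q(x,z)=\big\{g(z)(1-x^2/d^2)-2\Gamma|x|\big\}_+\qquad(z\in G),
$$

and $q=0$ for $z\notin G$. Put $r(x,z)=g(z-x)-q(x,z)$. If $q>0$, then $|x|<d$, so $z-x\in G$. The Lipschitz property now gives, for $z\in G$,

$$
\min\{g(z-x),w\}\le r\le3w,\qquad\text{where } w(x,z)=\Gamma|x|+g(z)\min\{1,x^2/d^2\}. \tag{18}
$$

Thus $q$ is a minorant, and $m(x)=\int r\,dz\le C|x|$.

For a given plan, write

$$
B=\iint p\,r\,R\,dx\,dz,\qquad B_0=p(0)\int_X\rho\,m\,dx=O(cL^2).
$$

By Lemma 3.2, its Bayes regret is at least $V_0+B-B_0-o(cL^2)$. It suffices to prove $B\ge B_0-(A+o(1))cL^2$ for all plans, and $B\ge B_0-o(cL^2)$ for plans with at most one change. We may therefore assume $B\le B_0$.

### B.2 The information that a plan must collect

We define three sets of points $(x,z)$, all with $x\in X$. Each point is assigned an alternative $(x',z')$ with $x'=-x/L$.

* $S_0$ consists of the points with $z\in G$ and $g(z-x')\ge1/L$. Here $z'=z$.
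* $S_+$ consists of the points with $x>0$ and $z=\xi_++d$, $0<d\le x$. Here $z'=\xi_+-(2x+d)/L$.
* $S_-$ consists of the points with $x<0$ and $z=\xi_--d$, $0<d\le|x|$. Here $z'=\xi_-+(2|x|+d)/L$.

If $g(\xi_\pm)=0$, take $S_\pm$ to be empty. Let $S$ be the union of the three sets.

For each $x\in X$, the omitted values of $z$ have $r$-mass $o(|x|)$. Indeed, an omitted $z\in G$ has $d\le|x|/L$ or $g(z)\le2/L$. By (18), these points have mass at most
$$
C|x|\big(1/L+\mathrm{Leb}\{z\in G:\ g(z)\le2/L\}\big)=o(|x|).
$$
The omitted points outside $G$ have mass $O(x^2)$.

Next we compare the weights of a point and its alternative. On $S_0$, (18) gives $r(x,z)\le CL^2r(x',z')$, and $dx\,dz=L\,dx'dz'$. On $S_\pm$ we have $z'-x'\in G$ and $d(z')\le3|x'|$, so (18) gives $r(x',z')\ge1/C$. There $dx\,dz=L^2dx'dz'$. Each of the three maps is injective, and $|x|=L|x'|$.

Write $\alpha=\alpha(x,z)$ and $\alpha'=\alpha(x',z')$. The bound $B=O(cL^2)$ now implies

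$$
\iint_Sr\,|x|\,\alpha\le CcL^2,\qquad \iint_Sr\,|x|\,\alpha'\le CcL^6. \tag{19}
$$

Let $\mathcal I=\mathcal I_0+\mathcal I_1$ be the left side of (2), split into its normal-stress and high-stress terms. Since $B<\infty$, (2) applies almost everywhere on $S$. Use the inequality $\log(1/\alpha')\ge\theta-\alpha'e^\theta$ with $\theta=b(x)-7\log L\le L$. This gives

$$
(b(x)-\mathcal I)_+\le7\log L+1+L\alpha+\frac{|x|^3\alpha'}{cL^7}.
$$

Multiply by $rc/x^2$ and integrate. Using (19), $m(x)\le C|x|$, and $c/|x|^3\le L^{-3}$ on $X$, we obtain

$$
\iint_S r\,\frac c{x^2}\,(b(x)-\mathcal I)_+\,dx\,dz=O(cL\log L). \tag{20}
$$

### B.3 Proof of part 1

On $S$ we have $I(x,x')=\frac12x^2\{1+O(1/L)\}$ and $\kappa(x)=k_0+O(1/L)$. On $S_0$ we have $\mathcal I_1=0$. On $S_\pm$,

$$
I(z,z')=\tfrac12l_\pm\{d^2+O(x^2/L)\},\qquad \kappa(z)=l_\pm k_\pm+O(1/L).
$$

The testing cost is at least $\mathcal I$ times the smaller cost per unit of information. Hence

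$$
R\ge(1-o(1))\,2c\,\mathcal I\times
\begin{cases}k_0/x^2&\text{on }S_0,\\ \min\{k_0/x^2,\ k_\pm/d^2\}&\text{on }S_\pm.\end{cases}
$$

By (20), replacing $\mathcal I$ by $b(x)$ in the integrated lower bound costs $o(cL^2)$. The mass omitted from $S$ accounts for only $o(cL^2)$ of $B_0$. Since $r=g(\xi_\pm)+O(1/L)$ on $S_\pm$,

$$
B\ge B_0-p(0)\sum_\pm g(\xi_\pm)\iint_{S_\pm}2c\,b(x)\Big(\frac{k_0}{x^2}-\frac{k_\pm}{d^2}\Big)_+dx\,dz-o(cL^2).
$$

By (6), the subtracted sum is $(A+o(1))cL^2$.

### B.4 Proof of part 2

It is enough to show that (20) holds with $\mathcal I_0$ in place of $\mathcal I$. Indeed, $R\ge(1-o(1))2ck_0\mathcal I_0/x^2$ on $S$, which then gives $B\ge B_0-o(cL^2)$. A random choice of the initial stress only averages two risks, so we may take the initial stress to be fixed.

*The plan starts at $s_0$.* Then $E_{x,z}T_0$, and hence $\mathcal I_0$, does not depend on $z$. On $S_0$ we have $\mathcal I=\mathcal I_0$. Applying (18) on a fixed subinterval of $G$ where $g$ is bounded below shows that

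$$
\int_{\{z:\ (x,z)\in S_0\}}r\,dz\ge m(x)/C .
$$

Thus the desired integral over $S$ is at most $C$ times the part of (20) over $S_0$.

*The plan starts at $s_1$.* Then $t(z)=E_{x,z}T_1$ does not depend on $x$. Let $G'=\{z\notin G:\ d(z)\le1/L\}$. For $z\in G'$,

$$
\int p(x)r(x,z)\,dx=\int p(x)g(z-x)\,dx\ge1/C .
$$

So $B=O(cL^2)$ implies $\int_{G'}t(z)\,dz\le CL^2$. On $S_\pm$ we have $I(z,z')\le Cx^2$, $r\le C$ and $|x|\le1/L$. Therefore

$$
\iint_S r\,\frac c{x^2}\,\mathcal I_1\,dx\,dz\le\frac{Cc}L\int_{G'}t(z)\,dz=O(cL).
$$

Adding this to (20) gives the required bound. $\square$

## Appendix C. Proof of the regret bound in Theorem 4.1

We compare Algorithm A with $\sigma_0$ on the same normal-stress process. Let $\tau$ and $\alpha(x)$ be the duration and error probability of $\sigma_0$. The algorithm adds the cost of the high-stress phase, the errors made in that phase, and a switching cost of at most $2cC_a$. When the phase decides the lot, it saves the normal-stress time $\tau-t_j$.

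We calculate the effect of phases started by a positive $\hat x_{t_j}$, and write $\gamma=\gamma_+<1$. For $l_->1$, the negative case is the same with signs reversed. For $l_-=1$, its term in $A$ is zero. The number of indices $j$ and the number of grid points are both $O(L/\epsilon)$.

**Step 1: the duration of $\sigma_0$.** For $\delta\le\delta_1$, Lemma 3.1 gives $\int_{|x|>\delta}pR(x,\sigma_0)\,dx\le F(\delta)+c\le CcL/\delta$. Hence

$$
\int_\delta^{2\delta}\{\alpha(x)+\alpha(-x)\}\,dx\le CcL/\delta^2 .
$$

Let $X'=[c^{1/3}L^2,L^{-2}]$. Summing over dyadic intervals gives $\int_{X'}\alpha(x)\,dx/x=o(1)$. Also, for each $x\in X'$ there is an $x'\in[-2x/L,-x/L]$ with $\alpha(x')\le CcL^4/x^3$.

Put $T_x=2(b(x)-L^{3/4})_+/x^2$, and suppose $T_x>0$. Under $x$, the log-likelihood ratio of $x$ to $x'$ has drift $\frac12x^2\{1+O(1/L)\}$ and variance at most $Cx^2$ per unit time. By Kolmogorov's inequality, it stays below $b(x)-5\log L$ on $[0,T_x]$, except with probability $O(L^{-1/2})$. A change of measure on the event of rejection gives

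$$
P_x(\tau<T_x)\le\alpha(x)+\frac{x^3}{cL^5}\,\alpha(x')+O(L^{-1/2})=\alpha(x)+o(1). \tag{21}
$$

This is trivially true if $T_x=0$.

**Step 2: the start of the phase.** For $j\ge1$, let $E_j$ be the event that $j$ is the first index with $|\hat x_{t_j}|\ge u_j$ and that $\hat x_{t_j}>0$. We define it from the normal-stress process whether or not $\sigma_0$ has stopped. Call $j$ *accurate* for $x$ if $|x-u_j|\le3\epsilon u_j$.

The event $E_j$ requires $\hat x_{t_j}\ge u_j$ and $\hat x_{t_{j-1}}<(1+\epsilon)u_j$. For inaccurate $j$, (3) therefore gives

$$
P_x(E_j)\le\exp\big[-K\min\{(x-u_j)^2,1\}/(Cu_j^2)\big].
$$

Since $K\epsilon^2=L^{1/4}$, this probability is at most $e^{-L^{1/4}/C}$, and

$$
\int_{|x-u_j|>3\epsilon u_j}p\,\kappa\,P_x(E_j)\,dx\le Cu_j\,e^{-L^{1/4}/C}. \tag{22}
$$

For $x\in X'$, (3) also bounds by $Ce^{-K/C}$ the probabilities of a first index $0$, of no index, and of a negative crossing at any given index. By a union bound, some accurate $E_j$ occurs with probability $1-o(1)$.

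**Step 3: the cost of the phase.** Write $u=u_j$ and $\bar y=\min\{|y|,1\}$. Let $\Theta$ be the duration of the phase on its rescaled clock. Then

$$
E\Theta\le\begin{cases}
CK/\bar y^2,& y\le-u,\\
2K/u^2,&-u<y<(\gamma-\epsilon)u,\\
(1+\epsilon)^2e^{\bar y}\,2\{b(\bar y)+1\}/\bar y^2,& y\ge(\gamma-\epsilon)u .
\end{cases} \tag{23}
$$

The first line follows from rule (a) and (8). For the second, (3) shows that rule (b) fails to end the phase with probability at most $e^{-L^{1/4}/C}$, and rule (c) then limits its length. The third line is (11).

The expected cost per unit of rescaled time is $c\kappa(z)/l_+$. This is at most $Cc\kappa(x)$, and it equals $ck_+\{1+O(|y|)\}$ for small $y$. Since $g$ is bounded, (23) shows that the cost of a phase, averaged over $\xi$, is at most $Cc\kappa(x)L/u$ for every $x$. By (22), the inaccurate phases cost $o(c)$ in total.

For an accurate phase, $u=\{1+O(\epsilon)\}x$, $x\in[c^{1/3}L/2,\,2/L]$ and $y\le x$. The first two ranges in (23) cost $O(cK/x)$. The third costs at most

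$$
2c\,b(x)\,k_+g(\xi_+)\int_{\gamma x}^x\frac{dy}{y^2}+o(cL/x).
$$

The events $E_j$ are disjoint. Integrating over $x$ and using (6), we find that the total cost of the phases is at most

$$
\tfrac13\,p(0)g(\xi_+)\,k_+(1/\gamma-1)\,cL^2+o(cL^2). \tag{24}
$$

**Step 4: errors in the phase.** A rejection is wrong only if $x<0$, and then $y\le x<0$. By (7) and (9), the error loss due to the test at $v>0$ is at most

$$
\frac{Cc}{v^3}\int_{x<0}p(x)\ell(x)\int_{-\infty}^xe^{-|y|/v}\,dy\,dx\le Cc .
$$

The same tests are used whichever index starts the phase. The total error loss is therefore $O(cL/\epsilon)=o(cL^2)$.

**Step 5: the saving.** Let $x\in X'$, let $j$ be accurate, and let $(\gamma+5\epsilon)x\le y\le x$. Then $y\ge(\gamma+\epsilon)u$. Rule (a) acts with probability at most $L^2e^{-K}$, by (7). Rule (b) acts with probability at most $e^{-L^{1/4}/C}$, by (3). Rule (c) acts with probability $O(1/L)$, by (23) and Markov's inequality. So the phase rejects the lot with probability $1-o(1)$.

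An accurate index has $t_j\le CK/x^2$. By Step 2 and (21), the expected normal-stress time saved at $(x,z)$ is at least

$$
T_x\{1-\alpha(x)-o(1)\}-\frac{CK}{x^2}\ \ge\ \frac{2b(x)-2L\alpha(x)-o(L)}{x^2}.
$$

Given $x$, the stated range of $y$ has prior probability $\{g(\xi_+)(1-\gamma)+o(1)\}x$. Multiply by $cp(x)\kappa(x)$ and integrate over $X'$. By (6) and Step 1, the saving is at least

$$
\tfrac13\,p(0)g(\xi_+)\,k_0(1-\gamma)\,cL^2-o(cL^2). \tag{25}
$$

Finally, $k_+=\gamma^2k_0$, so

$$
k_0(1-\gamma)-k_+(1/\gamma-1)=\big(\sqrt{k_0}-\sqrt{k_+}\big)^2 .
$$

Subtracting (24) from (25) and adding the negative case gives a net saving of at least $(A+o(1))cL^2$. $\square$
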